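# ASYMPTOTICALLY EXACT BI-CRITERIA BOUNDS FOR ONLINE METRIC $k$-CENTER CLUSTERING, AND THE PRICE OF NOT KNOWING $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-center clustering, $n$ points of aspect ratio at most $\gamma$ arrive one by one, and each can be opened as a center only on arrival. Yang, Xu, Xu and Zhang bounded the expected radius and the expected number of centers, with $n$ known (semi-online) or unknown (fully-online). For general metrics and known $n$ and $\gamma$, we determine the least number of centers for each radius ratio $\rho\ge1$ up to a factor $1+o(1)$, provided that $n\ge k\ln\gamma$, $k\to\infty$ and $\ln\gamma/\ln(2\rho)\to\infty$. For $\rho>2$ and large $n$ it is $(k\ln\gamma)/s$, where $(e^s-1)/s=\rho/2$. For $\rho=2$ and $n\gg k\ln\gamma$ it is $\sqrt{2nk\ln\gamma}$. In Euclidean space of unbounded dimension, ratio $\sqrt2$ takes $\Theta(n^{2/3}(k\ln\gamma)^{1/3})$ centers when $k\ge4$, $\gamma\ge2$ and $16k\ln\gamma\le n\le\gamma$. In contrast, for fixed $k\ge4$ and $\gamma\ge8$, every fully-online algorithm with ratio $2$ in general metrics, or $\sqrt2$ in that Euclidean space, opens $\Omega(n)$ centers.

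*2020 Mathematics Subject Classification.* Primary: 68W27; Secondary: 90C27.

*Key words and phrases.* $k$-center, online clustering, randomized lower bound.

## 1. Introduction

For a set $P$ of $n$ points in a metric space and an integer $k$, the $k$-center problem asks for

$$\mathrm{opt}=\min_{C\subseteq P,\ |C|\le k}\mathrm{cost}(C),\qquad \mathrm{cost}(C)=\max_{p\in P}d(p,C).$$

Following Liberty et al. [8], Yang et al. [13] studied the version in which a point can enter $C$ only when it arrives and can never leave. The problem is *semi-online* (SOKCC) if $n$ is known and *fully-online* (FOKCC) otherwise. Let $\gamma$ bound the aspect ratio, that is, the largest distance divided by the smallest. For the FOKCC they obtained expected radius $O(n/k)\cdot\mathrm{opt}$ with $O(k\log\gamma\log(\gamma n/k))$ expected centers, and they gave a similar result for the SOKCC. They asked whether both ratios can be constant. Their setting is Euclidean, but their arguments use only the triangle inequality.

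For a large constant ratio, the order of magnitude follows from other work. The doubling method of Charikar et al. [4], refined to ratio $2+\epsilon$ by McCutchen and Khuller [9] and Guha [5], uses $O(k\log\gamma)$ centers over time. Lattanzi and Vassilvitskii [7] showed that maintaining ratio $\rho$ in consistent clustering takes $\Omega(k\log_\rho(\gamma/k))$ center changes. A negative answer to the question in [13] is thus essentially theirs. For $k$-means with unrestricted aspect ratio and $k\ge2$, Moshkovitz [11] found that knowing $n$ helps in random order but not in adversarial order; see also [3]. The constant $\sqrt2$ is a known barrier for streaming extent problems in high dimension [1, 6]. To our knowledge, neither the leading constant of the trade-off nor a separation of the two models of [13] was known.

**Our contributions and techniques.** Write $K=k\ln\gamma$. Euclidean space always has unbounded dimension below.

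1. For the SOKCC in general metrics with $\gamma$ known, the optimal number of centers is $(1+o(1))\Phi_\rho(n)$ for an explicit function $\Phi_\rho$. This holds when $n\ge K$, $k\to\infty$ and $\ln\gamma/\ln(2\rho)\to\infty$ (Theorem 3.3). For $\rho>2$ and large $n$, the optimal algorithms have $\varrho k$ centers and ratio
$$\rho=2\,\frac{\gamma^{1/\varrho}-1}{\ln\gamma^{1/\varrho}},$$
up to a factor $1+o(1)$ in $\varrho$. In the same regime, Euclidean space requires at least $(1-o(1))\Phi_{2\rho}(n)$ centers (Corollary 3.4).
2. For the Euclidean SOKCC at ratio $\sqrt2$, the optimal number is $\Theta(n^{2/3}K^{1/3})$ if $k\ge4$, $\gamma\ge2$ and $16K\le n\le\gamma$ (Theorem 3.7).
3. The function $\Phi_\rho$ is the lower envelope of a family of lines. In general metrics, for $\rho\le2$ and large $k$ and $\gamma$, a fully-online algorithm cannot asymptotically beat a single one of these lines on the range $\sqrt{2KH}\le n\le H$, for any $H\ge2K$ (Theorem 4.1).
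4. Fix $k\ge4$ and $\gamma\ge8$. At ratio $2$ in general metrics, or $\sqrt2$ in Euclidean space, $o(n)$ centers suffice if $n$ is known and do not suffice otherwise (Theorem 4.2).

The algorithm is the randomized doubling of [4], mixed with opening every point. Our contribution is the lower bounds.

The metric lower bound presents far points at many scales at once. Their numbers are chosen so that each unit of radius the algorithm saves costs it the same number of centers. It combines geometric growth as in [7, 11] with a randomly hidden center, a device familiar from online facility location [10]. The Euclidean construction hides a whole path of future centers. The orthogonal steps of this path are suggested by the analysis of growing enclosing balls in [2].

**Organization.** Section 2 contains the definitions and two lemmas. Section 3 treats the SOKCC and Section 4 the FOKCC. Section 5 lists what remains open.

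## 2. Preliminaries

We begin with an example. Let $M$ *candidates* arrive at mutual distance $1$, followed by $M$ *leaves*. One candidate, the *hub*, is at distance $1$ from every leaf. All other distances involving a leaf equal $2$. The hub covers everything with radius $1$, but it cannot be recognized until it is too late to open it. Lemma 2.2 shows that ratio $\rho<2$ costs $2M(1-\rho/2)$ centers here.

Inputs are sequences of distinct points with aspect ratio at most $\gamma$, chosen by an oblivious adversary. In a general metric, an arriving point reveals its distances to the earlier points. In Euclidean space, it reveals its coordinates in $\ell_2$. Algorithms may know $k$, $\rho\ge1$ and $\gamma\ge2$.

**Definition 2.1.** As in [13], an algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{cost}(C)]\le\rho\cdot\mathrm{opt}$ on every input, where $C$ is its final center set.

Let $N_{\rm met}(n)$ and $N_{\rm euc}(n)$ be the infimum of the worst-case $\mathbb E|C|$ over $\rho$-competitive algorithms that know the input length $n$, in general metrics and in Euclidean space respectively. For a fully-online algorithm $A$, let $N_A(n)$ be the supremum of $\mathbb E|C|$ over inputs with at most $n$ points.

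Both guarantees are preserved by averaging, so lower bounds may use random inputs.

A *crowd of size $2M$ and width $D$* is a part of a random input consisting of $M$ candidates followed by $M$ leaves, with the following properties.

- The hub is a uniformly random candidate, independent of everything revealed before the first leaf.
- Each crowd point is at distance at least $D/2$ from all other input points.
- Each leaf is at distance at least $D$ from all other input points except the hub.

**Lemma 2.2.** *Suppose that the input contains such a crowd, and that $\xi=\mathrm{cost}(C)/D$ satisfies $\mathbb E\xi\le r$. Then the expected number of centers in the crowd is at least*

$$2M\bigl(1-r+\mathbb E(\xi-1)^+\bigr).$$

**Proof.** Let $F$ be the event that the hub is opened, and $F'$ the event that all leaves are opened. The hub is independent of the decisions on the candidates. Hence the crowd receives at least $M(\Pr F+\Pr F')$ centers in expectation.

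If neither event occurs, then $\xi\ge1$. If exactly one occurs, then $\xi\ge1/2$. Therefore

$$r-\mathbb E(\xi-1)^+\ge\mathbb E\min\{\xi,1\}\ge1-\tfrac12(\Pr F+\Pr F').\qquad\square$$

**Notations.** For $s>0$ we use the following quantities.

- $\psi(s):=se^s-e^s+1=\int_0^s ue^u\,du=\int_0^s(e^s-e^u)\,du$.
- $\nu(s):=Ke^s/\psi(s)=K/(s-1+e^{-s})$. It decreases from $\infty$ to $0$, and $s_n$ denotes the solution of $\nu(s)=n$.
- $s_\rho$ is the solution of $(e^s-1)/s=\rho/2$ if $\rho>2$, and $s_\rho:=0$ otherwise.
- $q(s):=1-\dfrac{\rho s}{2(e^s-1)}$. We call $s$ *admissible* if $q(s)\ge0$, that is, if $s\ge s_\rho$.
- $\ell_s(n):=q(s)\,n+(1-q(s))\,K/s$.

The target function is

$$\Phi_\rho(n):=\begin{cases}K/s_\rho&\text{if }s_\rho\ge s_n,\\[2pt] n\left(1-\frac\rho2e^{-s_n}\right)&\text{if }s_\rho<s_n.\end{cases}$$

The first integral for $\psi$ gives

$$\tfrac s2(e^s-1)\le\psi(s)\le s(e^s-1),\tag{1}$$

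where the left side is Chebyshev's integral inequality. Since $s-1<s-1+e^{-s}\le s^2/2$, we have $s_n\ge\sqrt{2K/n}$, and $s_n<2$ when $n\ge K$. Since $(e^s-1)/s\ge e^{s/2}$, we have $s_\rho\le2\ln\rho$.

**Lemma 2.3.** *For every $s>0$,*

$$\ell_s(n)=\frac{K(e^s-\rho/2)}{\psi(s)}+q(s)\,(n-\nu(s)).\tag{2}$$

*At $s^*=\max\{s_\rho,s_n\}$ the last term vanishes, and $\Phi_\rho(n)=\ell_{s^*}(n)$ is the minimum of $\ell_s(n)$ over admissible $s$.*

**Proof.** We have $\nu(s)-K/s=K(e^s-1)/(s\psi(s))$. Hence

$$\ell_s(\nu(s))=\nu(s)-(1-q(s))(\nu(s)-K/s)=K(e^s-\rho/2)/\psi(s),$$

which proves (2). At $s^*$, either $q(s^*)=0$ or $n=\nu(s^*)$. These are the two cases in the definition of $\Phi_\rho$.

For admissible $s$, the second integral for $\psi$ gives $\psi(s^*)\ge se^{s^*}-(e^s-1)$. Using $n\ge\nu(s^*)$, we get

$$\ell_s(n)\ge\frac K{\psi(s^*)}\Bigl(q(s)e^{s^*}+(1-q(s))\frac{\psi(s^*)}s\Bigr)\ge\frac{K(e^{s^*}-\rho/2)}{\psi(s^*)}.\qquad\square$$

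## 3. Optimal bounds for the SOKCC

One algorithm gives all our upper bounds. The values of $n$ and $\gamma$ enter only through the choice of its parameters.

**Algorithm 1** Randomized doubling

**Input:** an integer $\kappa\ge1$, a step $s>0$ and a probability $q$

**Output:** a center set $C$

1. With probability $q$, open every point and skip the remaining steps.
2. Open the first $\kappa+1$ points, and let $\theta_0$ be their minimum distance.
3. Draw $U$ uniformly from $[0,1)$ and set $\theta\leftarrow\theta_0e^{sU}$.
4. Open each later point $v$ with $d(v,C)>\theta$. Whenever $\kappa$ points have been opened under the current $\theta$, set $\theta\leftarrow e^s\theta$.

**Proposition 3.1.** *Suppose that any $\kappa+1$ input points include two at distance at most $\Delta$. Then Algorithm 1 satisfies*

$$\mathbb E[\mathrm{cost}(C)]\le(1-q)\,\frac{e^s-1}s\,\Delta,\qquad \mathbb E|C|\le qn+(1-q)\frac{\kappa\ln\gamma}s+\kappa+1.$$

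**Proof.** Assume that $n>\kappa+1$ and that Step 2 is reached. When a threshold $\theta$ is abandoned, the $\kappa$ points opened under it and the first input point are pairwise more than $\theta$ apart. So $\theta<\Delta$.

The cost is therefore at most the first number $\theta^*\ge\Delta$ in the sequence $\theta_0e^{s(U+i)}$, $i\ge0$. As $\theta_0\le\Delta$, the variable $\ln(\theta^*/\Delta)$ is uniform on $[0,s)$. This gives the first bound.

A point can be opened in Step 4 only if $\theta<\gamma\theta_0$. The expected number of such thresholds is $(\ln\gamma)/s$, which gives the second bound. $\square$

With $\kappa=k$ we may take $\Delta=2\,\mathrm{opt}$. Thus, for admissible $s$ and $q=q(s)$, Algorithm 1 is $\rho$-competitive in every metric, and

$$\mathbb E|C|\le\ell_s(n)+k+1.\tag{3}$$

**The metric instances.** Fix $s>0$, and assume $k\ge64$ and $\ln\gamma>2s+1$. Write $r=\rho/2$ and $\psi=\psi(s)$, and set

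$$m=\lfloor k^{1/3}\rfloor,\qquad h=\frac sm,\qquad w_j=e^{jh}-e^{(j-1)h},\qquad D_i=e^{ih},$$

$$\Lambda=\Bigl(1-\frac3m\Bigr)\frac{kh}\psi,\qquad T=\Bigl\lfloor\frac{\ln(\gamma/2)}h\Bigr\rfloor-m,\qquad \vartheta=\frac{T\Lambda\psi}K.$$

Since $\ln\gamma-2s-1\le Th\le\ln\gamma$, we have $T\ge1$ and

$$\Bigl(1-\frac3m\Bigr)\Bigl(1-\frac{2s+1}{\ln\gamma}\Bigr)\le\vartheta\le1-\frac3m.\tag{4}$$

An instance is specified by real numbers $\mu_1,\dots,\mu_T\ge0$. Every point has an integer *rank*. Phase $t\in\{1,\dots,T\}$ has two parts.

1. For each $j=1,\dots,m$, there arrive $\lceil\Lambda w_j\rceil$ *far points* of rank $t+j$.
2. Then $M_t=\lfloor\mu_t/2\rfloor+1$ candidates arrive, followed by $M_t$ leaves. They all have rank $t$, and the hub is drawn uniformly and independently.

For a semi-online algorithm, every input is padded at the end to length $n$ with points of rank $0$.

Two points whose larger rank is $i$ are at distance $D_i/2$ if one of them is a candidate of rank $i$, and at distance $D_i$ otherwise. There is one exception: a leaf of rank $i$ is at distance $D_i$ from the candidates of rank $i$ other than the hub.

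To check the triangle inequality, take three points with maximum rank $i$. If at least two have rank $i$, all three distances lie in $[D_i/2,D_i]$. If only one does, its two distances are equal and at least $D_i/2$, and the third is below $D_i$. The aspect ratio is at most $2D_{T+m}\le\gamma$.

Fix a $\rho$-competitive algorithm. Let $p_{t,j}$ be the probability that some far point of rank $t+j$ in phase $t$ is not opened, and put

$$y_t=1-r+\sum_{j=1}^m w_jp_{t,j}.$$

**Lemma 3.2.** *Suppose that $n\ge K/s$ and $\sum_t(\mu_t-\Lambda)\le\vartheta\,(n-\nu(s))$. Then the $T$ phases contain at most $n-1$ points, and*

$$\mathbb E|C|\ge\vartheta\,\frac{K(e^s-r)}\psi+\sum_{t=1}^T(\mu_t-\Lambda)\,y_t.$$

**Proof.** *Length.* Phase $t$ has at most $\Lambda(e^s-1)+\mu_t+m+2$ points. Since $T\Lambda e^s=\vartheta\nu(s)$, the total is at most $\vartheta n+T(m+2)$. Moreover,

$$T(m+3)\le\frac{m(m+3)}k\cdot\frac Ks\le\frac{3n}m.$$

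By (4), the total is at most $n-1$.

*The optimum.* Cut the input after phase $t$, and pad it if required. This does not change the distribution of the decisions in phases $1,\dots,t$. By (1),

$$h\sum_j jw_j\le\int_0^s(u+h)e^u\,du\le\Bigl(1+\frac2m\Bigr)\psi.$$

So the number of points of rank greater than $t$ is at most

$$\sum_j j\lceil\Lambda w_j\rceil\le\Bigl(1-\frac1m\Bigr)k+\frac{m(m+1)}2\le k-1.$$

These points and the hub of phase $t$ form a solution of radius at most $D_t/2$. Hence $\xi=\mathrm{cost}(C)/D_t$ satisfies $\mathbb E\xi\le r$ on the cut input.

*The centers of phase $t$.* The cut input has no candidate of rank greater than $t$. An unopened far point of rank $t+j$ therefore forces $\xi\ge e^{jh}$, and

$$\mathbb E(\xi-1)^+\ge\sum_jw_j\Pr\{\xi\ge e^{jh}\}\ge\sum_jw_jp_{t,j}.$$

The second part of phase $t$ is a crowd of width $D_t$. By Lemma 2.2, it receives at least $\max\{0,2M_ty_t\}\ge\mu_ty_t$ centers in expectation. The far points receive at least

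$$\sum_j\Lambda w_j(1-p_{t,j})=\Lambda(e^s-r-y_t).$$

Add these two bounds, sum over $t$, and use $T\Lambda=\vartheta K/\psi$. $\square$

**Theorem 3.3.** *Let $k\ge64$ and $s^*=\max\{s_\rho,s_n\}$. Then*

$$\Bigl(1-\frac3{\lfloor k^{1/3}\rfloor}\Bigr)\Bigl(1-\frac{2s^*+1}{\ln\gamma}\Bigr)\Phi_\rho(n)\le N_{\rm met}(n)\le\Phi_\rho(n)+k+1.$$

*Hence $N_{\rm met}(n)=(1+o(1))\Phi_\rho(n)$, uniformly in $n\ge K$, as $k\to\infty$ and $\ln\gamma/\ln(2\rho)\to\infty$. If also $\rho=2$ and $n/K\to\infty$, this equals $(1+o(1))\sqrt{2nK}$.*

**Proof.** The upper bound is (3) with $s=s^*$.

The lower bound is trivial unless $\ln\gamma>2s^*+1$. In that case, apply Lemma 3.2 with $s=s^*$ and every $\mu_t=\Lambda$. Its hypotheses hold because $n\ge\nu(s^*)\ge K/s^*$. Together with Lemma 2.3, it gives $\mathbb E|C|\ge\vartheta\Phi_\rho(n)$, and (4) bounds $\vartheta$.

For $n\ge K$ we have $s^*\le2+2\ln\rho$ and $\Phi_\rho(n)\ge K/s^*$. So all the error terms are $o(\Phi_\rho(n))$. Finally, $s_n\sim\sqrt{2K/n}$ as $n/K\to\infty$. $\square$

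**Corollary 3.4.** *For $n\ge K$, as $k\to\infty$ and $\ln\gamma/\ln(2\rho)\to\infty$,*

$$(1-o(1))\,\Phi_{2\rho}(n)\le N_{\rm euc}(n)\le(1+o(1))\,\Phi_\rho(n).$$

**Proof.** The upper bound holds in every metric. For the lower bound, present the origin first. Then present the same phases, placing each point of rank $i$ at $D_i$ times a new orthonormal vector.

A point of rank $i$ is at distance at least $D_i$ from all others, and the aspect ratio is at most $\gamma$. The origin covers all ranks up to $t$ with radius $D_t$. Thus the proofs of Lemma 3.2 and Theorem 3.3 apply with $r=\rho$. $\square$

**The Euclidean instances.** We now consider ratios $\rho\le\sqrt2$. From here to the end of this section, $m$ is a free positive integer.

Among any $km+1$ input points, some $m+1$ lie in one optimal ball. Their squared pairwise distances sum to at most $(m+1)^2\mathrm{opt}^2$. So two of them are within $\sqrt{2(1+1/m)}\,\mathrm{opt}$, which is the classical simplex bound [12]. Apply Proposition 3.1 with $\kappa=km$, $s=1/m$ and $1-q=(\rho/\sqrt2)e^{-3/(2m)}$. The resulting algorithm is $\rho$-competitive, and

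$$N_{\rm euc}(n)\le\Bigl(1-\frac\rho{\sqrt2}\Bigr)n+\frac{3n}{2m}+Km^2+km+1.\tag{5}$$

For the lower bound, let $m\ge2$ and $1\le L\le m$ be integers. Put $\delta^2=1/(4m)$ and $R_t^2=1+t\delta^2$, so that $R_t^2\le5/4$ for $t\le L$. Let $z_i$ and $u_{i,t}$ be orthonormal vectors. A *block* consists of the following points, in this order.

1. There are $mL$ *paths*. Path $i$ consists of the points $c_{i,t}=\frac34z_i+\delta(u_{i,1}+\dots+u_{i,t})$ for $1\le t\le L$.
2. A path index $J$ is drawn uniformly, and the *guard* $-\frac14z_J$ arrives.
3. For $t=1,\dots,L$, *level* $t$ consists of the $m$ *tips* $c_{J,t}+\delta u_{J,t}+R_{t-1}v$. Here $v$ ranges over the $m$ unit vertices of a regular simplex centered at $0$, in a new orthogonal subspace for each level.

**Lemma 3.5.** *Consider the points of a block up to level $t$.*

*(a) The guard and $c_{J,t}$ cover them with radius $R_t$.*

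*(b) Each tip of level $t$ is at distance at least $(1+\frac1{11m})\sqrt2R_t$ from all other points outside path $J$.*

*(c) All norms are below $2$. All distances are at least $\delta$, and at least $3/4$ if $L=1$.*

**Proof.** (a) A tip of level $t'\le t$ has squared distance $R_{t'}^2+(t-t')\delta^2=R_t^2$ from $c_{J,t}$. Path $J$ lies within $1/2$ of $c_{J,t}$. Every other path point has squared distance at most $\frac9{16}+\frac1{16}+\frac14<1$ from the guard.

(b) Let $x$ be a tip of level $t$, and let $x'$ be another point outside path $J$. We show that $\|x-x'\|^2\ge2R_t^2+2\delta^2$.

- If $x'$ is a tip of an earlier level, then $x-c_{J,t}$ and $x'-c_{J,t}$ have norm $R_t$ and inner product $-\delta^2$.
- If $x'$ is a tip of level $t$, then $\|x-x'\|^2=2R_{t-1}^2\,m/(m-1)\ge2R_{t-1}^2+8\delta^2$.
- Otherwise $x'-\frac34z_J$ has norm at least $1$. It is orthogonal to $x-\frac34z_J$, whose squared norm is $2R_t^2+2\delta^2-1$.

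The claim follows from $1+\delta^2/R_t^2\ge1+\frac1{5m}\ge(1+\frac1{11m})^2$.

(c) Every squared norm is at most $\frac9{16}+2R_t^2+2\delta^2-1<4$. Tips are at distance at least $1$ from all other points. The remaining pairs are at distance at least $3/4$, except pairs on a common path, which are at distance at least $\delta$. $\square$

Let $g\ge1$ satisfy $2g+2\le k$. The input starts with the origin and continues with *epochs* $j=0,\dots,Q-1$. Epoch $j$ has $g$ independent blocks, each in its own new orthogonal subspace. Each block is translated by twice a new orthonormal vector and then scaled by $3^j$. Within an epoch, all paths arrive first, then all guards, then the first levels of all blocks, and so on. Padding points are new orthonormal vectors.

A block *fails at level $t$* if no point of its path $J$ is opened and some tip of level $t$ is not opened.

**Lemma 3.6.** *Fix a $\rho$-competitive algorithm and a block.*

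*(a) If the block fails at each level with probability at most $\varphi$, it receives at least $(1-\varphi)mL$ centers in expectation.*

*(b) Suppose it fails at level $t$ with probability $\varphi$, and cut the input after level $t$ of its epoch. For every $M\ge1$, one can append $2M$ points so that*

$$\mathbb E|C|\ge2M\Bigl(1-\frac\rho{\sqrt2}+\frac\varphi{11m}\Bigr).$$

*All these inputs have diameter at most $2\cdot3^Q$ and satisfy the minimum-distance bounds of Lemma 3.5(c).*

**Proof.** (a) Let $p$ be the probability that path $J$ receives a center. Since $J$ is drawn after the paths arrive, they receive at least $p\,mL$ centers in expectation. Each level is opened entirely with probability at least $1-\varphi-p$. Adding these contributions proves (a).

(b) Let $j$ be the epoch and $R=3^jR_t$. Take new orthonormal vectors $f,f_i,f_i'$. Append the $M$ candidates $R(2f+f_i/\sqrt2)$, draw a hub $c$ among them, and append the $M$ leaves $c+Rf_i'$. This is a crowd of width $\sqrt2R$, and $c$ covers it with radius $R$.

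Points of epoch $j'$ have norm below $3^{j'+1}$. So the origin covers the earlier epochs and the padding with radius $R$. By Lemma 3.5(a), $2g$ further centers cover epoch $j$. Hence $\mathrm{opt}\le R$.

Points of the block are at distance at least $2\cdot3^j>(1+\frac1{11m})\sqrt2R$ from everything outside it. By Lemma 3.5(b), failure forces $\mathrm{cost}(C)\ge(1+\frac1{11m})\sqrt2R$. Now apply Lemma 2.2 with $r=\rho/\sqrt2$.

Finally, all norms are below $3^Q$, and two points that are not in a common block are at distance at least $1$. $\square$

**Theorem 3.7.** *Let $\rho=\sqrt2$, $k\ge4$, $\gamma\ge2$ and $16K\le n\le\gamma$. Then, with absolute constants,*

$$N_{\rm euc}(n)=\Theta\bigl(n^{2/3}K^{1/3}\bigr).$$

**Proof.** The upper bound is (5) with $m=\lceil(n/K)^{1/3}\rceil$. For the lower bound, take

$$g=\lfloor k/2\rfloor-1,\quad Q=\lfloor\tfrac12\ln\gamma\rfloor,\quad L=m=\Bigl\lfloor\Bigl(\frac n{8gQ}\Bigr)^{1/3}\Bigr\rfloor,\quad M=\lfloor n/4\rfloor.$$

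The hypotheses give $\gamma\ge64\ln\gamma$, so $\gamma>200$. It follows that $K/20\le gQ\le K/4$ and $m\ge2$.

A block has $m^3+m^2+1\le2m^3$ points. Every input in Lemma 3.6 therefore has at most $1+3n/4$ points and can be padded to length $n$. Its aspect ratio is at most $4\sqrt m\,3^Q\le4\gamma^{1/6+0.55}\le\gamma$.

If some block fails at some level with probability at least $1/2$, Lemma 3.6(b) gives $M/(11m)$ centers. Otherwise Lemma 3.6(a) gives $gQm^2/2$ centers. Both quantities are $\Omega(n^{2/3}K^{1/3})$. $\square$

## 4. The FOKCC

With a fixed admissible $s$, Algorithm 1 needs neither $n$ nor $\gamma$, and it satisfies (3) for every $n$. In particular, for $\rho>2$ and $n\ge\nu(s_\rho)$, the upper bound of Theorem 3.3 is attained fully online. In the remaining cases the best $s$ depends on $n$. We show that a fully-online algorithm must in effect commit to one value of $s$.

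**Theorem 4.1.** *Let $k\ge64$, $\ln\gamma>5$ and $H\ge2K$. Assume $s_H\ge s_\rho$, which always holds for $\rho\le2$. For every $\rho$-competitive fully-online algorithm $A$ for general metrics, there is an admissible $s$ such that*

$$N_A(n)\ge\Bigl(1-\frac3{\lfloor k^{1/3}\rfloor}\Bigr)\Bigl(1-\frac5{\ln\gamma}\Bigr)\,\ell_s(n)\tag{6}$$

*simultaneously for all $n$ with $\sqrt{2KH}\le n\le H$.*

**Proof.** We allow real values of $n$. Let $n'=\sqrt{2KH}$ and $I=[s_H,s_{n'}]$. Every $s\in I$ is admissible and satisfies $\sqrt{2K/H}\le s<2$. By (1),

$$n'\ge2K/s\ge K(e^s-1)/\psi(s).\tag{7}$$

Define

$$I_-=\{s\in I:\ (6)\text{ holds on }[n',\nu(s)]\},\qquad I_+=\{s\in I:\ (6)\text{ holds on }[\nu(s),H]\}.$$

Lemma 3.2 with all $\mu_t=\Lambda$ shows that (6) always holds at $n=\nu(s)$. Hence $s_{n'}\in I_-$ and $s_H\in I_+$. Together with the continuity of $\nu(s)$ and $\ell_s(n)$ in $s$, this also shows that both sets are closed. Since $I$ is connected, it suffices to prove that they cover $I$.

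Fix $s\in I\setminus I_-$ and write $q=q(s)$. Suppose that $n\ge n'$ and that an instance satisfies

$$\sum_t(\mu_t-\Lambda)=\vartheta(n-\nu(s)),\qquad(\mu_t-\Lambda)(y_t-q)\ge0\ \text{ for all }t.\tag{8}$$

Then Lemma 3.2 and (2) give $N_A(n)\ge\vartheta\ell_s(n)$, so (6) holds at $n$ by (4).

Choose $n_-\in[n',\nu(s)]$ at which (6) fails, and put

$$\mu_-=\Lambda+\vartheta(n_--\nu(s))/T.$$

Then $\mu_-\le\Lambda$, and $\mu_-\ge0$ by (7). The instance with every $\mu_t=\mu_-$ cannot satisfy (8) for $n_-$. It therefore has a first phase $\tau$ with $y_\tau>q$.

Now let $n\ge\nu(s)$. Use $\mu_t=\mu_-$ for $t<\tau$ and $\mu_t=\Lambda$ for $t>\tau$, and set

$$\mu_\tau=\Lambda+\vartheta(n-\nu(s))+(\tau-1)(\Lambda-\mu_-)\ge\Lambda.$$

The two instances agree up to and including the far points of phase $\tau$. Since $A$ is fully online, $y_1,\dots,y_\tau$ are the same in both. Thus the new instance satisfies (8), and $s\in I_+$. $\square$

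The last theorem separates the two models for fixed $k$ and $\gamma$. It also covers Euclidean space.

**Theorem 4.2.** *Fix $\gamma\ge8$. Consider either general metrics with fixed $k\ge2$ and $\rho_c=2$, or Euclidean space with fixed $k\ge4$ and $\rho_c=\sqrt2$. Let $1\le\rho\le\rho_c$, and let $N$ denote $N_{\rm met}$ or $N_{\rm euc}$ accordingly. Then every $\rho$-competitive fully-online algorithm $A$ satisfies*

$$\liminf_{n\to\infty}\frac{N_A(n)}n\ >\ 1-\frac\rho{\rho_c}\ =\ \lim_{n\to\infty}\frac{N(n)}n.$$

*In particular, at $\rho=\rho_c$ we have $N(n)=o(n)$ and $N_A(n)=\Omega(n)$, with a constant depending on $A$.*

**Proof.** Put $r=\rho/\rho_c$. A single crowd with $M=\lfloor n/2\rfloor$ gives $N(n)\ge(1-r)(n-1)$ by Lemma 2.2. Conversely, $N(n)\le(1-r)n+o(n)$ follows from (3) with $s=n^{-1/2}$, or from (5) with $m=\lceil n^{1/3}\rceil$. These choices do not use $\gamma$.

Suppose that $\liminf N_A(n)/n\le1-r$.

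*General metrics.* Fix $n_0$, and use the ranked metric of Section 3 with $h=1/n_0$. Present one far point of each rank $1,\dots,n_0$ in increasing order. Let $\varphi$ be the probability that the point of rank $t$ is not opened.

Cut the input after that point, and append a crowd of rank $t-1$ and size $2M$. The aspect ratio is at most $2e<8$. The hub and the point of rank $t$ give $\mathrm{opt}\le D_{t-1}/2$. As $A$ is fully online, $\varphi$ does not depend on $M$. Lemma 2.2 yields

$$N_A(t+2M)\ge2M\bigl(1-r+\varphi(e^h-1)\bigr).$$

Letting $M\to\infty$ forces $\varphi=0$. So $A$ opens all $n_0$ points almost surely, and $N_A(n_0)=n_0$ for every $n_0$. This contradicts $r>0$.

*Euclidean space.* Take $g=Q=L=1$ and any $m\ge2$. The input has $2m+2$ points, and all its extensions in Lemma 3.6 have aspect ratio at most $8$. The failure probability $\varphi$ again does not depend on $M$, so Lemma 3.6(b) forces $\varphi=0$.

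Lemma 3.6(a) now gives $N_A(2m+2)\ge m$ for every $m\ge2$. Hence $\liminf N_A(n)/n\ge1/2$. This contradicts $1-r\le1-1/\sqrt2$. $\square$

## 5. Concluding remarks

In general metrics, in the regime of Theorem 3.3, no algorithm improves the leading constant of randomized doubling mixed with opening every point. Knowledge of $n$ is needed only to choose the step and the mixing probability. At the critical ratio, it makes the difference between a sublinear and a linear number of centers.

Our bounds do not determine the leading constant for fixed $k$, or in Euclidean space. The Euclidean lower bounds use a dimension that grows with the input. Theorem 3.7 also needs a large aspect ratio, because consecutive points of a path are close. We leave open whether the exponent $2/3$ persists for bounded $\gamma$.
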